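\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\GG}{\mathcal G}
\newcommand{\M}{\mathcal M_+^\circ}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathrm T}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Precise large deviations for strictly positive matrices]
{Precise large deviations for the norm, entries and spectral radius of products of strictly positive random matrices}
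\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G_n=g_n\cdots g_1$ be a product of independent and identically distributed $d\times d$ matrices with strictly positive entries, and let $\Lambda(s)$ be the exponential growth rate of $\E\|G_n\|^s$. We prove that $\Lambda$ is analytic at every nonzero interior point $s$ of its domain. For non-arithmetic laws we obtain, at every such $s$ of either sign, the Bahadur--Rao--Petrov asymptotics for the norm and the spectral radius of $G_n$. No condition of Furstenberg--Kesten type and no further moment is needed. For the spectral radius, the prefactor is exactly that of a sum of independent real random variables. The entries obey asymptotics of the same form above a critical value $s=-\alpha$. When $-\alpha$ is a nonzero interior point of the domain, the entries undergo a phase transition there, and we compute the upper exponential rate of their lower deviations beyond it. An example shows that analyticity can fail if zero entries are allowed.
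\end{abstract}

\subjclass[2020]{Primary 60F10, 60B20; Secondary 60J05, 15B48.}
\keywords{Products of random matrices; precise large deviations; spectral radius; entries; spectral gap; phase transition}

\maketitle

\section{Introduction}

Let $d\geq2$, and let $(g_n)_{n\geq1}$ be independent and identically distributed (i.i.d.) $d\times d$ matrices with non-negative entries and law $\mu$. We study the norm $\|G_n\|$, the entries $G_n^{i,j}$ and the spectral radius $\rho(G_n)$ of the product $G_n=g_n\cdots g_1$. The law of large numbers and the central limit theorem for these quantities are due to Furstenberg and Kesten \cite{FK60} and Hennion \cite{Hen97}. Xiao, Grama and Liu \cite{XGL20b} proved Berry--Esseen bounds and Cram\'er type expansions, which describe deviations of order $o(n)$; see also \cite{CDM23}. The present paper is about deviations of order $n$.

For a sum $S_n$ of i.i.d. non-lattice real random variables with cumulant generating function $\Lambda$, the theorem of Bahadur, Ranga Rao \cite{BR60} and Petrov \cite{Pet65} states that, with $q=\Lambda'(s)$ and $\sigma_s^2=\Lambda''(s)$,
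\begin{equation}\label{BR}
\PP\big(s(S_n-nq)\geq0\big)\sim\frac{e^{-n(sq-\Lambda(s))}}{|s|\sigma_s\sqrt{2\pi n}} .
\end{equation}
It only requires that $s\neq0$ be interior to the domain of $\Lambda$. For matrices, the role of $\Lambda$ is played by
\begin{equation}\label{Lambda}
\Lambda(s)=\limsup_{n\to\infty}\frac1n\log\E\|G_n\|^s .
\end{equation}
Analogues of \eqref{BR} for the vector norm $|G_nx|$ were proved in \cite{BM16,XGL20a} for $s>0$, and in \cite{XGL20a} for negative $s$ close to $0$. Reaching all negative $s$ is described in \cite{XGL22} as a longstanding problem. It is solved there, for vector norms and entries, under the Furstenberg--Kesten condition
\begin{equation}\label{FK}
\max_{i,j}g^{i,j}\leq C\min_{i,j}g^{i,j}\qquad\text{for all }g\in\supp\mu .
\end{equation}
For $s>0$, the results of \cite{XGL22} need such a comparison only within each column. For the spectral radius, under the same hypotheses, \cite[Theorem 1.6]{XGL22} gives the order of magnitude but not the constant. Earlier results on the logarithmic scale \cite{FL02,Too02} that cover negative $s$ or lower deviations also rest on uniform comparisons between entries.

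Condition \eqref{FK} excludes even matrices with independent uniform entries, and the difficulty in removing it is real. The usual transfer operator
\[
P_s\varphi(x)=\E\big[|g_1x|^s\varphi(g_1x/|g_1x|)\big]
\]
can be infinite on the boundary of the simplex at values $s<0$ where $\Lambda(s)$ is finite. For uniform entries this happens on the whole interval $-d^2<s\leq-d$. Our aim is to find the analogue of \eqref{BR} when the entries of $g_1$ are only assumed to be strictly positive. Each of the hypotheses used in \cite{XGL20b,XGL22} for the entries and the spectral radius implies this.

We now describe the results. First, $\Lambda$ is analytic at every nonzero interior point $s$ of its domain (Theorem \ref{ThmLambda}). Second, if $\mu$ is non-arithmetic, then at every such point
\begin{equation}\label{IntroRho}
\PP\big(s(\log\rho(G_n)-nq)\geq0\big)\sim\frac{e^{-n(sq-\Lambda(s))}}{|s|\sigma_s\sqrt{2\pi n}} .
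\end{equation}
Thus the spectral radius satisfies \eqref{BR} with no additional constant, under the same moment hypothesis as in the scalar case. The norm satisfies \eqref{IntroRho} with an explicit constant factor. Both statements are cases of Theorem \ref{ThmMain}, which treats every monotone homogeneous function of $G_n$ by a single formula. In particular, the norm and the spectral radius have the same exponential rate in this range. Sert \cite{Ser19} conjectured such an equality for Zariski dense laws on reductive groups; see \cite{BMSS} for finitely supported laws in rank one.

Third, the entries behave differently. Theorem \ref{ThmMain} applies to them for $s>-\alpha$, where $\alpha$ is a critical exponent for harmonic moments. This restriction is sharp. If $-\alpha\neq0$ is interior to the domain of $\Lambda$, then for $q<\Lambda'(-\alpha)$,
\[
\limsup_{n\to\infty}\frac1n\log\PP\big(\log G_n^{i,j}\leq nq\big)=\Lambda(-\alpha)+\alpha q ,
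\]
which is strictly larger than the corresponding rate for the norm (Theorem \ref{ThmPhase}). In this second phase we obtain only the exponential order.

The proofs have two main ingredients. We replace the vector norm by a monotone homogeneous gauge built from the law $\mu$. In this gauge the weights of the transfer operator are uniformly integrable up to the boundary of the simplex. This gives a spectral gap on the open simplex in the whole range of $s$. We then cut the product at its first and last well-conditioned factors. The two ends determine the range of validity for a given function of $G_n$, and the middle part is governed by the spectral gap. The gauge is modelled on the adapted norms of Rota and Strang \cite{RS60} and on drift functions for Markov chains \cite{KM03}. The passage from a spectral gap to limit theorems follows the Nagaev--Guivarc'h method \cite{HH01}.

We end with two comments on the scope. Strict positivity cannot be replaced by the allowability and positivity conditions of \cite{Hen97,XGL20b}: under those, $\Lambda$ need not be analytic (Proposition \ref{PropZeros}). For invertible matrices the analyticity of $\Lambda$ at negative $s$ is a separate question, studied for $\mathrm{SL}(2,\R)$ by Rush \cite{Rus26}, and we do not address it.

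\section{Main results}

\subsection{Notation and conditions}

Let $\M$ be the set of $d\times d$ matrices with strictly positive entries. Inequalities between vectors or matrices are entrywise. We write $\one=(1,\dots,1)^\T$, $U=\one\one^\T$, $|x|=\sum_i|x_i|$ and $\|g\|=\sum_{i,j}|g^{i,j}|$. The open simplex is $\X=\{x>0:|x|=1\}$, and $g\cdot x=gx/|gx|$. The empty product $G_0$ is the identity.

\medskip
\noindent\textbf{A1.} (Strict positivity) \emph{We have $\mu(\M)=1$.}
\medskip

Under \textbf{A1}, the support of $\mu$ is always taken relative to $\M$. The next condition says that $\log\rho(G_n)$ does not live on a shifted lattice.

\medskip
\noindent\textbf{A2.} (Non-arithmeticity) \emph{There are no real numbers $t\neq0$ and $\vartheta$ such that $\rho(h_n\cdots h_1)^{it}=e^{in\vartheta}$ for all $n\geq1$ and $h_1,\dots,h_n\in\supp\mu$.}
\medskip

The function $\Lambda$ in \eqref{Lambda} is convex. We set $I_\mu=\{s\in\R:\Lambda(s)<\infty\}$, $\kappa=e^\Lambda$ and $\Lambda^*(q)=\sup_s\{sq-\Lambda(s)\}$. The interior of an interval $I$ is denoted by $I^\circ$.

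A \emph{size function} is a map $F:\M\to(0,\infty)$ such that $F(cg)=cF(g)$ for $c>0$, and $F(g)\leq F(g')$ whenever $g\leq g'$. Examples are the norm $\|g\|$, the Euclidean operator norm, the spectral radius, and the coefficients $\langle f,gx\rangle$ with nonzero $f,x\geq0$. Let $(G_l')$ be an independent copy of $(G_l)$, and put
\[
Z_{k,l}=F(G_l'UG_k),\qquad k,l\geq0 .
\]
Let $I_F$ be the set of $s\in\R$ for which there is a constant $C$ with
\[
\E Z_{k,l}^s\leq C^{k+l+1}\qquad\text{for all }k,l\geq0 .
\]
For the norm, the spectral radius and the coefficients, $Z_{k,l}$ equals respectively
\begin{equation}\label{Zexamples}
\|G_l'\|\,\|G_k\|,\qquad\|G_kG_l'\|,\qquad|(G_l')^\T f|\,|G_kx| .
\end{equation}
By Lemma \ref{LemDomain} below, $I_F$ is a subinterval of $I_\mu$ containing $0$, and the two agree on $[0,\infty)$. For the norms and the spectral radius, $I_F=I_\mu$. For a coefficient, $s\in I_F$ means that $\E|G_nx|^s$ and $\E|G_n^\T f|^s$ are finite and grow at most exponentially.

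\subsection{Precise large deviations}

The first result provides the objects in terms of which the asymptotics are expressed.

\begin{theorem}\label{ThmLambda}
Assume \textbf{A1}, and let $s\in I_\mu^\circ\setminus\{0\}$. Then the upper limit in \eqref{Lambda} is a limit, and $\Lambda$ is analytic at $s$. Under the tilted probability $\|G_n\|^sd\PP/\E\|G_n\|^s$, the law of $(G_n\cdot\one,G_n^\T\cdot\one)$ converges weakly to a product $\nu_s\otimes\nu_s^*$ of probability measures on $\X$, and
\[
c_s:=\iint\langle u,v\rangle^s\,\nu_s(du)\,\nu_s^*(dv)\in(0,\infty).
\]
We have $\nu_sP_s=\kappa(s)\nu_s$, and $\nu_s^*$ satisfies the same equation for the transposed law. If \textbf{A2} also holds, then $\sigma_s^2:=\Lambda''(s)>0$.
\end{theorem}

For a size function $F$, define
\begin{equation}\label{CF}
C_F(s)=\frac1{c_s}\iint F(uv^\T)^s\,\nu_s(du)\,\nu_s^*(dv).
\end{equation}
The following is our main result.

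\begin{theorem}\label{ThmMain}
Assume \textbf{A1} and \textbf{A2}. Let $F$ be a size function and let $J\subset I_F^\circ\setminus\{0\}$ be a compact interval. Then $0<C_F(s)<\infty$ on $J$. As $n\to\infty$, uniformly in $s\in J$, with $q=\Lambda'(s)$,
\begin{align*}
\PP\big(\log F(G_n)\geq nq\big)&=C_F(s)\,\frac{e^{-n\Lambda^*(q)}}{s\,\sigma_s\sqrt{2\pi n}}\,[1+o(1)]&&\text{if }J\subset(0,\infty),\\
\PP\big(\log F(G_n)\leq nq\big)&=C_F(s)\,\frac{e^{-n\Lambda^*(q)}}{|s|\,\sigma_s\sqrt{2\pi n}}\,[1+o(1)]&&\text{if }J\subset(-\infty,0).
\end{align*}
\end{theorem}

For $u,v\in\X$ we have $\rho(uv^\T)=\langle u,v\rangle$ and $\|uv^\T\|=1$. This gives the three cases of interest.

\begin{corollary}\label{CorMain}
Assume \textbf{A1} and \textbf{A2}. The asymptotics of Theorem \ref{ThmMain} hold
\begin{itemize}
\item[(1)] for $\rho(G_n)$, on $I_\mu^\circ\setminus\{0\}$, with $C_F(s)=1$;
\item[(2)] for $\|G_n\|$, on $I_\mu^\circ\setminus\{0\}$, with $C_F(s)=1/c_s$;
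\item[(3)] for $\langle f,G_nx\rangle$, on $I_F^\circ\setminus\{0\}$, with
\[
C_F(s)=\frac1{c_s}\int\langle f,u\rangle^s\nu_s(du)\int\langle v,x\rangle^s\nu_s^*(dv).
\]
\end{itemize}
\end{corollary}

The constants in (2) and (3) agree with those found in \cite{XGL22} under Furstenberg--Kesten conditions. For lower deviations we assume no positive moment of $\|g_1\|$, and for upper deviations no negative moment.

The constant $1$ in (1) reflects the following formula for the moments of the spectral radius.

\begin{theorem}\label{ThmTrace}
Assume \textbf{A1}, and that $\E\|g_1\|^\eta<\infty$ for some $\eta>0$. Every point of $I_\mu^\circ\setminus\{0\}$ has a complex neighborhood on which $\kappa$ extends holomorphically and, for some $\theta<1$, uniformly in $z$,
\[
\E\big[\rho(G_n)^z\big]=\kappa(z)^n\big[1+O(\theta^n)\big].
\]
\end{theorem}

When $\mu$ is finitely supported, $\log\rho(G_n)$ is a H\"older Birkhoff sum along a periodic orbit of the full shift. In that case the formula belongs to classical thermodynamic formalism; see \cite{PP90,Pol10}.

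\subsection{A phase transition for the entries}

We next describe what happens to the left of $I_F$.

\begin{theorem}\label{ThmPhase}
Assume \textbf{A1} and \textbf{A2}. Let $F$ be a size function and put $-\alpha=\inf I_F$. Suppose that $\alpha>0$ and $-\alpha\in I_\mu^\circ$. Then, for every $q<\Lambda'(-\alpha)$,
\begin{equation}\label{Frozen}
\limsup_{n\to\infty}\frac1n\log\PP\big(\log F(G_n)\leq nq\big)=\Lambda(-\alpha)+\alpha q>-\Lambda^*(q).
\end{equation}
The upper limit is a limit if, for some $k$ and $l$,
\begin{equation}\label{Regular}
\liminf_{t\to\infty}\frac1t\log\PP\big(Z_{k,l}\leq e^{-t}\big)\geq-\alpha .
\end{equation}
\end{theorem}

\begin{example}\label{ExUniform}
Let the entries of $g_1$ be independent and uniform on $(0,1)$. Conditions \textbf{A1} and \textbf{A2} hold. Expand $\|G_n\|$ as a sum over paths and apply the inequality of arithmetic and geometric means:
\[
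\|G_n\|\geq\prod_{k\leq n}\prod_{i,j}(g_k^{i,j})^{1/d^2}.
\]
The same bound holds for $|G_ne_j|$, with the factor $k=1$ replaced by $\prod_i(g_1^{i,j})^{1/d}$. On the other hand, for $y\leq1$,
\[
\PP(\|g_1\|\leq y)=\frac{y^{d^2}}{(d^2)!},\qquad\PP(|g_1e_j|\leq y)=\frac{y^d}{d!}.
\]
Hence $I_\mu=(-d^2,\infty)$, whereas $I_F=(-d,\infty)$ for $F(g)=g^{i,j}$, and \eqref{Regular} holds with $(k,l)=(1,0)$. So the norm and the spectral radius satisfy Theorem \ref{ThmMain} for all nonzero $s>-d^2$, and the entries do so for all nonzero $s>-d$. For $q<\Lambda'(-d)$ we have $n^{-1}\log\PP(\log G_n^{i,j}\leq nq)\to\Lambda(-d)+dq$.
\end{example}

\subsection{Matrices with zero entries}

A non-negative matrix is allowable if it has no zero row and no zero column.

\begin{proposition}\label{PropZeros}
There is a finitely supported law on allowable $4\times4$ matrices, with $\mu(\M)=1/2$, for which $\Lambda$ is finite on $\R$ but not analytic on $(-\infty,0)$.
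\end{proposition}

\section{Proofs of the spectral properties}

In this section we assume \textbf{A1} and prove Theorem \ref{ThmLambda}.

\subsection{Preliminaries and the adapted gauge}

For $R>1$ let
\[
\GG_R=\{g:R^{-1}U\leq g\leq RU\},\qquad\delta_R=1-\mu(\GG_R).
\]
By \textbf{A1}, $\delta_R\to0$ as $R\to\infty$. If $g,g'\in\GG_R$ and $H\geq0$, then
\begin{equation}\label{Sandwich}
R^{-2}\|H\|U\leq g'Hg\leq R^2\|H\|U .
\end{equation}

\begin{lemma}\label{LemDomain}
We have $s\in I_\mu$ if and only if, for some $C$, $\E\|G_n\|^s\leq C^{n+1}$ for all $n\geq0$. For every size function $F$, the set $I_F$ is an interval with $0\in I_F\subset I_\mu$, and it contains $I_\mu\cap[0,\infty)$. If $F$ is the spectral radius or is comparable to $\|\cdot\|$, then $I_F=I_\mu$.
\end{lemma}

\begin{proof}
Fix $R$ with $\delta_R<1$. If $g\in\GG_R$ and $H\geq0$, then $\|gH\|$ is comparable to $\|H\|$, and $gHU$ is entrywise comparable to $\|H\|U$. Therefore
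\[
\E\|G_{n+1}\|^s\geq c\,\E\|G_n\|^s,\qquad\E Z_{0,n+1}^s\geq c\,\E\|G_n\|^s .
\]
The first inequality shows that finiteness for large $n$ implies finiteness for all $n$, which proves the first assertion. The second gives $I_F\subset I_\mu$. By Jensen's inequality, $I_F$ is an interval containing $0$. The remaining assertions follow from \eqref{Zexamples} and from the bound $F(g)\leq F(U)\|g\|$.
\end{proof}

Hilbert's metric on $\X$ is $h(x,y)=\max_{i,j}\log\frac{x_iy_j}{x_jy_i}$. It is complete, it induces the usual topology, and $e^{-h(x,y)}y\leq x\leq e^{h(x,y)}y$. For $g\in\M$, the $h$-diameter of $g\cdot\X$ is
\[
\Delta(g)=\max_{i,j,k,l}\log\frac{g^{i,k}g^{j,l}}{g^{i,l}g^{j,k}}=\Delta(g^\T).
\]
Birkhoff's theorem \cite{Bir57} states that $h(g\cdot x,g\cdot y)\leq\tanh(\Delta(g)/4)\,h(x,y)$. Put $\mathbf d=\min(1,h)$ and $\ee(g)=\min(1,\Delta(g))$. Then
\begin{equation}\label{Contract}
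\mathbf d(g\cdot x,g\cdot y)\leq\ee(g)\,\mathbf d(x,y).
\end{equation}
If $j\geq1$ of the factors of $G_n$ belong to $\GG_R$, then
\begin{equation}\label{Diameter}
\Delta(G_n)\leq4\tau^{j-1}\log R,\qquad\tau=\tanh(\log R)<1 .
\end{equation}
Summing $e^{-\Delta(g)}g^{i,j}g^{k,l}\leq g^{i,l}g^{k,j}\leq e^{\Delta(g)}g^{i,j}g^{k,l}$ over $k$ and $l$ gives
\begin{equation}\label{RankOne}
e^{-\Delta(g)}g\leq\|g\|\,(g\cdot\one)(g^\T\cdot\one)^\T\leq e^{\Delta(g)}g .
\end{equation}
We always write $z=s+it$ with $s,t$ real. For $b,b'>0$ and $z$ in a bounded set,
\begin{equation}\label{Powers}
|b^z-b'^z|\leq C\min\big(1,|\log(b/b')|\big)\,(b^s+b'^s).
\end{equation}

For the rest of this section, fix $a\in I_\mu\setminus\{0\}$ and a non-degenerate compact interval $J$ lying strictly between $0$ and $a$. Put $\gamma=\min_{s\in J}(1-s/a)>0$. Choose $\beta>1$ with $\sum_n\beta^{-n}\E\|G_n\|^a<\infty$. For vectors $x>0$ and $g\in\M$, define
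\begin{equation}\label{Gauge}
N(x)=\Big(\sum_{n\geq0}\beta^{-n}\E|G_nx|^a\Big)^{1/a},\qquad w(g,x)=\frac{N(gx)}{N(x)} .
\end{equation}
The series converges because $\|G_n\|\min_ix_i\leq|G_nx|\leq\|G_n\|\max_ix_i$. For either sign of $a$, the gauge $N$ is increasing and homogeneous of degree one. The function $w$ is a cocycle: $w(g'g,x)=w(g',g\cdot x)\,w(g,x)$.

\begin{lemma}\label{LemGauge}
For $s\in J$, $x,y\in\X$, $g\in\M$, $n\geq1$ and every event $E$,
\begin{gather}
N(x)^{-s}\leq1,\qquad|\log N(x)-\log N(y)|\leq h(x,y),\label{Nprop}\\
|\log w(g,x)-\log w(g,y)|\leq h(x,y),\label{wLip}\\
\E\big[w(G_n,x)^s;E\big]\leq\beta^n\,\PP(E)^\gamma .\label{UI}
\end{gather}
\end{lemma}

\begin{proof}
The term $n=0$ in \eqref{Gauge} gives $N(x)^a\geq1$, and $s/a>0$. This is the first inequality in \eqref{Nprop}. Next, there are $b\leq1\leq b'$ with $by\leq x\leq b'y$ and $\log(b'/b)=h(x,y)$. Both $N(x)/N(y)$ and $N(gx)/N(gy)$ lie in $[b,b']$. This gives the rest of \eqref{Nprop}, and \eqref{wLip}.

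Shifting the index in \eqref{Gauge}, we get $\E N(g_1x)^a\leq\beta N(x)^a$. By iteration, $\E\,w(G_n,x)^a\leq\beta^n$. H\"older's inequality with exponent $a/s>1$ now gives \eqref{UI}.
\end{proof}

The bound \eqref{UI} is uniform in $x$, however close $x$ is to the boundary. It will take the place of condition \eqref{FK}.

\subsection{The spectral gap}

Let $\B$ be the Banach space of bounded $\mathbf d$-Lipschitz complex functions on $\X$. Its norm is $\|\varphi\|_\B=\|\varphi\|_\infty+[\varphi]$, where $[\varphi]$ is the Lipschitz constant. Define
\[
Q_z\varphi(x)=\E\big[w(g_1,x)^z\varphi(g_1\cdot x)\big].
\]
For $s\in J$, set
\[
M_n(s)=\sup_{x\in\X}\E\,w(G_n,x)^s,\qquad e_n(s)=\sup_{x\in\X}\E\big[w(G_n,x)^s\ee(G_n)\big].
\]
The sequence $M_n(s)$ is submultiplicative, so $k(s)=\lim_nM_n(s)^{1/n}$ exists. We shall see that $k=\kappa$ on $J$.

\begin{proposition}\label{PropGap}
\begin{itemize}
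\item[(1)] For $s\in J$ there are a strictly positive $r_s\in\B$ and a finite measure $\varpi_s$ on $\X$ such that $Q_sr_s=k(s)r_s$, $\varpi_sQ_s=k(s)\varpi_s$ and $\varpi_s(r_s)=1$.
\item[(2)] The function $k$ extends holomorphically to a neighborhood of $J$. There are $t_0>0$, $\theta<1$ and uniformly bounded operators $\Pi_z$ such that, for $s\in J$ and $|t|\leq t_0$, the number $k(z)$ is an eigenvalue of $Q_z$, $|k(z)|\leq k(s)$, and
\[
\|Q_z^n-k(z)^n\Pi_z\|\leq C(\theta k(s))^n .
\]
Moreover, $\Pi_s\varphi=\varpi_s(\varphi)r_s$, $M_n(s)\leq Ck(s)^n$ and $e_n(s)\leq C(\theta k(s))^n$.
\item[(3)] Assume also \textbf{A2}. For $0<t_1<T$ there is $\theta'<1$ such that $\|Q_z^n\|\leq C(\theta'k(s))^n$ for $s\in J$ and $t_1\leq|t|\leq T$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: contraction under the weights.}
Fix $R_0$ with $\delta_{R_0}<1$. If all the factors lie in $\GG_{R_0}$, then $(d/R_0)^n\leq w(G_n,\one)\leq(dR_0)^n$. Hence $k(s)\geq k_0>0$ on $J$.

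Choose $R$ with $\beta(2\sqrt{\delta_R})^\gamma\leq k_0/2$. The probability that at least half of $g_1,\dots,g_n$ lie outside $\GG_R$ is at most $(2\sqrt{\delta_R})^n$. We apply \eqref{UI} on this event and \eqref{Diameter} on its complement, and obtain
\begin{equation}\label{en}
e_n(s)\leq(k_0/2)^n+C\tau^{n/2}M_n(s).
\end{equation}
In particular, $\limsup_ne_n(s)^{1/n}<k(s)$.

\emph{Step 2: quasi-compactness.}
Suppose that $h(x,y)\leq1$. By \eqref{Contract}, \eqref{Powers} and \eqref{wLip},
\[
|Q_z^n\varphi(x)-Q_z^n\varphi(y)|\leq h(x,y)\big\{C_z\,Q_s^n|\varphi|(y)+e_n(s)[\varphi]\big\},
\]
with $C_z$ locally bounded in $z$. For $h(x,y)>1$ we use $|Q_z^n\varphi|\leq Q_s^n|\varphi|$. Together these give
\begin{equation}\label{DF}
\|Q_z^n\varphi\|_\B\leq C_z\big\|Q_s^n|\varphi|\big\|_\infty+e_n(s)[\varphi].
\end{equation}
So the spectral radius of $Q_z$ is at most $k(s)$. It equals $k(s)$ when $t=0$, because $\|Q_s^n1\|_\infty=M_n(s)$.

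Since $J$ is arbitrary, $Q_z$ is locally bounded in norm on the strip $0<s/a<1$. Each function $z\mapsto Q_z\varphi(x)$ is holomorphic there. Cauchy's formula then shows that $z\mapsto Q_z$ is holomorphic in operator norm.

If $g_n\in\GG_{R'}$, then $G_n\cdot x$ lies in the compact set $K=\{y\in\X:y\geq(dR'^2)^{-1}\one\}$. By \eqref{UI},
\begin{equation}\label{Tight}
\big\|Q_s^n|\varphi|\big\|_\infty\leq M_n(s)\sup_K|\varphi|+\beta^n\delta_{R'}^\gamma\|\varphi\|_\infty .
\end{equation}
Given $n$ and $z$, choose $R'$ with $C_z\beta^n\delta_{R'}^\gamma\leq(k_0/2)^n$. The unit ball of $\B$ is totally bounded for the seminorm $\sup_K|\cdot|$. By \eqref{DF} and \eqref{Tight}, its image under $Q_z^n$ is covered by finitely many sets of diameter at most $3(e_n(s)+(k_0/2)^n)$.

We now argue as in \cite{Hen93}. Nussbaum's formula \cite{Nus70} states that the essential spectral radius of an operator $Q$ is $\lim_nD_n^{1/n}$. Here $D_n$ is the infimum of the $D$ such that the image of the unit ball under $Q^n$ has a finite cover by sets of diameter at most $D$. Therefore the essential spectral radius of $Q_z$ is strictly less than $k(s)$. Its spectral values outside that radius are isolated eigenvalues of finite multiplicity.

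\emph{Step 3: the positive eigenvectors.}
Fix $s\in J$ and write $k=k(s)$. By Step 2, $Q_s$ has an eigenfunction $\varphi$ whose eigenvalue has modulus $k$. For real $\xi>k$, the resolvent $\mathcal R(\xi)=\sum_n\xi^{-n-1}Q_s^n$ is positive and satisfies $\mathcal R(\xi)|\varphi|\geq|\varphi|/(\xi-k)$. Hence $k$ is a pole of the resolvent, of some order $m$. The operator
\[
L=\lim_{\xi\downarrow k}(\xi-k)^m\mathcal R(\xi)
\]
is nonzero and positive, and $Q_sL=LQ_s=kL$.

Put $r_s=L1$. It is not identically zero, because $|L\varphi|\leq\|\varphi\|_\infty L1$ for every $\varphi$. By \eqref{wLip}, $Q_s^n1(x)\leq e^{|s|h(x,y)}Q_s^n1(y)$. This inequality passes to $r_s$, so $r_s>0$ everywhere.

Fix $x_0\in\X$ and put $\varpi_s(\varphi)=L\varphi(x_0)$. This is a nonzero positive functional with $\varpi_sQ_s=k\varpi_s$. Let $\varphi_j\downarrow0$ pointwise in $\B$. By Dini's theorem and \eqref{Tight} with $n=1$, we have $\|Q_s\varphi_j\|_\infty\to0$, and so $\varpi_s(\varphi_j)\to0$. By the Daniell--Stone theorem, $\varpi_s$ is a finite Borel measure. After normalization, this proves (1).

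The support $S$ of $\varpi_s$ is invariant under $\supp\mu$. Being closed, it contains the Perron vector $p_g=\lim_jg^j\cdot x$ of every product $g$ of elements of $\supp\mu$.

\emph{Step 4: the peripheral spectrum.}
Suppose that $Q_z\varphi=ke^{i\vartheta}\varphi$ with $\varphi\in\B\setminus\{0\}$. Then $\varphi$ does not vanish identically on $S$. Indeed, otherwise \eqref{Contract} would give $|\varphi(G_n\cdot x)|\leq[\varphi]\ee(G_n)$ almost surely. Hence $k^n|\varphi(x)|\leq[\varphi]e_n(s)$ for all $n$, and $\varphi=0$ by Step 1.

Put $\psi=\varphi/r_s$, and consider the probability measure
\[
k^{-1}w(g,x)^sr_s(g\cdot x)\,\mu(dg)\,\varpi_s(dx).
\]
Under it, both $x$ and $g\cdot x$ have law $r_s\varpi_s$. The variable $Y=e^{-i\vartheta}w(g,x)^{it}\psi(g\cdot x)$ is integrable, its conditional expectation given $x$ is $\psi(x)$, and $|Y|$ has the same law as $|\psi(x)|$. So equality holds in Jensen's inequality for the strictly convex function $y\mapsto\sqrt{1+|y|^2}$ on $\mathbb C$. This forces $Y=\psi(x)$ almost surely. By continuity,
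\begin{equation}\label{Cohom}
w(g,x)^{it}\psi(g\cdot x)=e^{i\vartheta}\psi(x),\qquad g\in\supp\mu,\ x\in S .
\end{equation}
Iterating a single $g$ shows that $|\psi|=|\psi(p_g)|$ on $S$, so $\psi$ has no zero on $S$. Now iterate \eqref{Cohom} along a product $g=h_n\cdots h_1$, starting from $p_g$. Since $w(g,p_g)=\rho(g)$, we get $\rho(g)^{it}=e^{in\vartheta}$.

If $t\neq0$, this contradicts \textbf{A2}. Under \textbf{A2}, the spectral radius of $Q_z$ is therefore less than $k(s)$ for $t\neq0$.

If $t=0$, we get $e^{i\vartheta}=1$, and \eqref{Cohom} shows that $\psi$ equals a constant $c$ on $S$. Then $\varphi-cr_s$ solves the eigenvalue equation and vanishes on $S$, so $\varphi=cr_s$. There is no Jordan block, since $Q_s\varphi'=k\varphi'+r_s$ would give $\varpi_s(r_s)=0$. Thus $k(s)$ is a simple eigenvalue of $Q_s$, and the rest of the spectrum lies in a smaller disc.

Analytic perturbation theory \cite{HH01} and the compactness of $J$ now give (2), the bound on $e_n$ coming from \eqref{en}. Assertion (3) follows by compactness from the continuity of $z\mapsto Q_z/k(s)$.
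\end{proof}

\subsection{Proof of Theorem \ref{ThmLambda}}

Write $u_n=G_n\cdot\one$ and $v_n=G_n^\T\cdot\one$. Let $\B_2$ be the space of bounded Lipschitz functions on $\X\times\X$. If $\phi(u,v)=F(uv^\T)^z$ and $\omega$ is a functional on $\B_2$, we write $\omega(F^z)$ for $\omega(\phi)$.

\begin{proposition}\label{PropBulk}
We have $k=\kappa$ on $J$; we denote the holomorphic extension also by $\kappa$. There are $t_0>0$, $\theta<1$ and uniformly bounded functionals $\omega_z$ on $\B_2$ with the following properties, for $s\in J$ and $|t|\leq t_0$.
\begin{itemize}
\item[(1)] We have $|\kappa(z)|\geq\sqrt\theta\,\kappa(s)$ and
\begin{equation}\label{Pair}
\E\big[\|G_n\|^z\phi(u_n,v_n)\big]=\kappa(z)^n\omega_z(\phi)+O\big((\theta\kappa(s))^n\|\phi\|_{\B_2}\big).
\end{equation}
\item[(2)] If $F$ is a size function with $D^{-1}\|g\|\leq F(g)\leq D\|g\|$, then
\begin{equation}\label{Bulk}
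\E F(G_n)^z=\kappa(z)^n\omega_z(F^z)+O\big((\theta\kappa(s))^n\big),
\end{equation}
and $\omega_z(F^z)=O(1)$. The implied constants depend on $F$ only through $D$.
\item[(3)] There are probability measures $\nu_s,\nu_s^*$ on $\X$ such that $\omega_s=c_s^{-1}\nu_s\otimes\nu_s^*$, where $c_s=\iint\langle u,v\rangle^s\nu_s(du)\nu_s^*(dv)\in(0,\infty)$.
\end{itemize}
Under \textbf{A2}, for $s\in J$ and $0<t_1\leq|t|\leq T$, the left side of \eqref{Bulk} is $O((\theta'\kappa(s))^n)$, with $\theta'<1$ independent of $F$ and a constant depending on $F$ only through $D$.
\end{proposition}

\begin{proof}
Let $\|\phi\|_{\B_2}\leq1$, and let $\Phi_n(z)$ be the left side of \eqref{Pair}. Put
\[
\phi_v(u)=N(\one)^zN(u)^{-z}\phi(u,v).
\]
By \eqref{Nprop} and \eqref{Powers}, the functions $\phi_v$ are bounded in $\B$, uniformly in $v$. Since $N(G_n\one)=\|G_n\|N(u_n)$, we have
\[
\|G_n\|^z\phi(u_n,v)=w(G_n,\one)^z\phi_v(u_n),\qquad\|G_n\|^s\leq Cw(G_n,\one)^s .
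\]

Let $1\leq m\leq n$. Both $v_n$ and $v_m$ lie in $G_m^\T\cdot\X$, so $\mathbf d(v_n,v_m)\leq\ee(G_m)$. Moreover, by Proposition \ref{PropGap},
\begin{equation}\label{Error}
\E\big[\|G_n\|^s\ee(G_m)\big]\leq Ce_m(s)M_{n-m}(s)\leq C\theta^mk(s)^n .
\end{equation}
We replace $v_n$ by $v_m$ and condition on $g_1,\dots,g_m$. This gives
\begin{equation}\label{Split}
\Phi_n(z)=\E\big[w(G_m,\one)^z\,(Q_z^{n-m}\phi_{v_m})(u_m)\big]+O\big(\theta^mk(s)^n\big).
\end{equation}
For $|t|\leq t_0$, it follows that
\begin{equation}\label{Split2}
\Phi_n(z)=k(z)^nb_m(z)+O\big((\theta^m+\theta^{n-m})k(s)^n\big),
\end{equation}
where
\[
b_m(z)=k(z)^{-m}\,\E\big[w(G_m,\one)^z(\Pi_z\phi_{v_m})(u_m)\big].
\]
Decrease $t_0$ so that $|k(z)|\geq\theta^{1/4}k(s)$. Comparing \eqref{Split2} for $m$ and for $m+1$, with $n=2m$, we find $|b_{m+1}(z)-b_m(z)|\leq C\theta^{m/2}$. Let $\omega_z(\phi)=\lim_mb_m(z)$, and take $m=\lfloor n/2\rfloor$ in \eqref{Split2}. After increasing $\theta$ and decreasing $t_0$, we obtain (1) with $k$ in place of $\kappa$.

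For real $z=s$, we have $b_m(s)=\int\varpi_s(\phi_v)\,\lambda_m(dv)$, where
\[
\lambda_m(dv)=k(s)^{-m}\,\E\big[w(G_m,\one)^sr_s(u_m);\,v_m\in dv\big].
\]
These measures all have mass $r_s(\one/d)$. Taking $\phi$ to depend only on $v$, we see that they form a Cauchy sequence for the bounded Lipschitz distance. As $\X$ is complete and separable, they converge weakly. Let $\nu_s^*$ be the normalized limit, and put
\[
\nu_s=\frac{N^{-s}\varpi_s}{\varpi_s(N^{-s})} .
\]
Then $\omega_s=c'\nu_s\otimes\nu_s^*$ for some $c'>0$. The choice $\phi=1$ shows that $\E\|G_n\|^s\sim c'k(s)^n$. In particular, $k(s)=\kappa(s)$.

Now let $F$ be as in (2). By monotonicity and homogeneity, $\log F(uv^\T)$ is $1$-Lipschitz for $h$ in each variable. So $\phi(u,v)=F(uv^\T)^z$ is bounded in $\B_2$ in terms of $D$. By \eqref{RankOne} and \eqref{Powers},
\[
\big|F(G_n)^z-\|G_n\|^z\phi(u_n,v_n)\big|\leq C\ee(G_n)\|G_n\|^s .
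\]
Thus (2) follows from \eqref{Pair} and \eqref{Error}. The last assertion of the proposition follows in the same way from \eqref{Split}, with $m=\lfloor n/2\rfloor$, and Proposition \ref{PropGap}(3).

It remains to identify $c'$. Fix $x\in\X$. We compute the limit of $\kappa(s)^{-n}\E|G_nx|^s$ in two ways. First we apply \eqref{Bulk} to $F(g)=|gx|$. Then we use the identity $\E|G_nx|^s=N(x)^sQ_s^n(N^{-s})(x)$. The result is
\[
c'\int\langle v,x\rangle^s\nu_s^*(dv)=N(x)^sr_s(x)\,\varpi_s(N^{-s}).
\]
Integrating against $\nu_s(dx)$ gives $c'c_s=\varpi_s(r_s)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLambda}]
Choose $a$ and $J$ with $s\in J^\circ$. The existence of the limit, the analyticity, the weak convergence and the finiteness of $c_s$ are contained in Proposition \ref{PropBulk}. The identity $P_s\varphi=N^sQ_s(N^{-s}\varphi)$ gives $\nu_sP_s=\kappa(s)\nu_s$. Since $G_n^\T$ is distributed as a product of $n$ matrices with the transposed law, the assertion on $\nu_s^*$ follows by symmetry.

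Assume \textbf{A2}. The function $\Lambda$ is not affine near $s$. Otherwise $|\kappa(s+it)|=\kappa(s)$ for small $t$, contrary to Proposition \ref{PropGap}(3). Let $m\geq2$ be the smallest integer with $\Lambda^{(m)}(s)\neq0$. By \eqref{Pair}, $\omega_z(1)$ is a uniform limit of continuous functions of $z$. Hence, under the tilted probability, the characteristic function of $n^{-1/m}(\log\|G_n\|-n\Lambda'(s))$ converges to
\[
\exp\big(\Lambda^{(m)}(s)(it)^m/m!\big).
\]
By L\'evy's theorem this limit is a characteristic function. If $m\geq3$, its second derivative at $0$ vanishes, so it is identically $1$, which is false. Hence $m=2$, and $\Lambda''(s)>0$ by convexity.
\end{proof}

\section{Proofs of the large deviation asymptotics}

\subsection{The two ends of the product}

Assume \textbf{A1}. Let $F$ be a size function, let $a\in I_F\setminus\{0\}$, and keep the notation of Section 3. Let $\Omega_n$ be the event that at least two of $g_1,\dots,g_n$ belong to $\GG_R$. Then
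\begin{equation}\label{Omega}
\PP(\Omega_n^c)\leq(n+1)\delta_R^{\,n-1}.
\end{equation}

\begin{proposition}\label{PropEnds}
Let $t_0$ and $\theta$ be as in Proposition \ref{PropBulk}. For every sufficiently large $R$, uniformly in $s\in J$ and $|t|\leq t_0$,
\begin{equation}\label{Ends}
\E\big[F(G_n)^z;\Omega_n\big]=C_F(z)\kappa(z)^n+O\big((\theta\kappa(s))^n\big).
\end{equation}
The function $C_F$ is continuous on this rectangle and holomorphic in its interior. On $J$ it is given by \eqref{CF}. Under \textbf{A2}, for $s\in J$ and $0<t_1\leq|t|\leq T$, the left side of \eqref{Ends} is $O((\theta'\kappa(s))^n)$ for some $\theta'<1$.
\end{proposition}

\begin{proof}
On $\Omega_n$, let $k+1$ and $n-l$ be the first and last indices of a factor in $\GG_R$. We write
\[
G_n=B\,g'Hg\,A .
\]
Here $g=g_{k+1}$ and $g'=g_{n-l}$, while $A$ and $B$ are products of $k$ and $l$ factors outside $\GG_R$. Let $E_{k,l}$ be the event that $k$ and $l$ take given values. It does not involve the middle product $H$, which has the law of $G_{n-k-l-2}$.

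Put $Z=F(BUA)$ and $\widetilde F(H)=F(Bg'HgA)/Z$. By \eqref{Sandwich}, $\widetilde F$ is a size function with
\[
R^{-2}\|H\|\leq\widetilde F(H)\leq R^2\|H\| .
\]
Since $a\in I_F$, H\"older's inequality gives $\E[Z^s;E_{k,l}]\leq C^{k+l+1}\delta_R^{\gamma(k+l)}$, with $C$ independent of $R$. So for all large $R$,
\begin{equation}\label{Layers}
\E[Z^s;E_{k,l}]\leq C\big(\theta\kappa(s)/2\big)^{k+l},\qquad s\in J .
\end{equation}

Conditionally on $A$, $g$, $g'$ and $B$, we apply \eqref{Bulk} to $\widetilde F$ with $D=R^2$. When $H$ is an empty product, the same estimate is trivial. We then sum over $k+l\leq n-2$. By \eqref{Layers}, the error terms add up to $O((\theta\kappa(s))^n)$. Define
\begin{equation}\label{Series}
C_F(z)=\sum_{k,l\geq0}\kappa(z)^{-k-l-2}\,\E\big[Z^z\omega_z(\widetilde F^z);E_{k,l}\big],
\end{equation}
where the expectations do not depend on $n$. Since $|\kappa(z)|\geq\theta\kappa(s)$, the terms of this series are $O(2^{-k-l})$. For the same reason, the terms with $k+l>n-2$ contribute $O((\theta\kappa(s))^n)$ to $C_F(z)\kappa(z)^n$. This proves \eqref{Ends}.

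As $|\kappa(z)|\geq\sqrt\theta\,\kappa(s)$, the function $C_F$ is the uniform limit of $\kappa(z)^{-n}\E[F(G_n)^z;\Omega_n]$. This gives its continuity and holomorphy. The estimate for $t_1\leq|t|\leq T$ follows by the same summation from the last assertion of Proposition \ref{PropBulk}, taking $\theta'\geq\theta$.

We finally identify $C_F(s)$. For $0<\eta\leq1$, the size function $F_\eta=F+\eta\|\cdot\|$ is comparable to the norm, and $F_\eta^s\leq C(F^s+\|\cdot\|^s)$. Take $R$ so large that \eqref{Layers} holds both for $F$ and for the norm. It then holds for every $F_\eta$. By \eqref{UI} and \eqref{Omega}, we may also assume that $\E[\|G_n\|^s;\Omega_n^c]=o(\kappa(s)^n)$. Comparing \eqref{Bulk} with \eqref{Ends} for $F_\eta$, we obtain
\[
\iint F_\eta(uv^\T)^s\,d\omega_s=\sum_{k,l\geq0}\kappa(s)^{-k-l-2}\,\E\Big[\iint F_\eta(Bg'uv^\T gA)^s\,d\omega_s;\,E_{k,l}\Big].
\]
Both sides are finite and monotone in $\eta$. Letting $\eta\downarrow0$ shows that \eqref{Series} equals \eqref{CF}. In particular, $0<C_F(s)<\infty$.
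\end{proof}

\subsection{Proof of Theorem \ref{ThmMain}}

We use the classical Fourier argument for local limit theorems \cite[Chapter 10]{Bre68}. Enlarging $J$ if necessary, we may assume that it is non-degenerate. Choose $a\in I_F$ with $J$ strictly between $0$ and $a$. By compactness, it is enough to prove the asymptotics along an arbitrary sequence $s_n\to s$ in $J$.

Put $q_n=\Lambda'(s_n)$. By \eqref{Omega}, we may take $R$ so large that $\PP(\Omega_n^c)=o(n^{-1/2}e^{-n\Lambda^*(q_n)})$. Define finite measures on $\R$ by
\[
m_n(dy)=\sigma_{s_n}\sqrt{2\pi n}\,\kappa(s_n)^{-n}\,\E\big[F(G_n)^{s_n};\ \Omega_n,\ \log F(G_n)-nq_n\in dy\big].
\]
Since $\Lambda^*(q_n)=s_nq_n-\Lambda(s_n)$,
\begin{equation}\label{Tilt}
\PP\big(s_n(\log F(G_n)-nq_n)\geq0,\ \Omega_n\big)=\frac{e^{-n\Lambda^*(q_n)}}{\sigma_{s_n}\sqrt{2\pi n}}\int_{\{s_ny\geq0\}}e^{-s_ny}\,m_n(dy).
\end{equation}

Let $\widehat m_n(t)=\int e^{ity}m_n(dy)$. Since $\Lambda''>0$ on $J$, there are $c>0$ and $t_1\leq t_0$ such that $|\kappa(s_n+it)|\leq\kappa(s_n)e^{-ct^2}$ for $|t|\leq t_1$. By Proposition \ref{PropEnds}, for every $T$ there is $\theta'<1$ with
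\[
|\widehat m_n(t)|\leq C\sqrt n\,\big(e^{-cnt^2}+\theta'^{\,n}\big),\qquad|t|\leq T .
\]
By the same proposition and Taylor's formula, for each fixed $t$,
\[
n^{-1/2}\,\widehat m_n(t/\sqrt n)\longrightarrow\sigma_s\sqrt{2\pi}\,C_F(s)\,e^{-\sigma_s^2t^2/2}.
\]
Let $\chi$ be a continuous integrable function whose Fourier transform has compact support. Fourier inversion and dominated convergence give
\begin{equation}\label{LLT}
\int\chi\,dm_n\longrightarrow C_F(s)\int\chi(y)\,dy .
\end{equation}

The function
\[
\chi_0(y)=\frac{\sin^2y}{y^2}+\frac{\sin^2(y-1)}{(y-1)^2}
\]
is of this kind, and $\chi_0(y)\geq c/(1+y^2)$. Apply \eqref{LLT} to $e^{iby}\chi_0(y)$ for every real $b$. By L\'evy's theorem, $\chi_0m_n$ converges weakly to $C_F(s)\chi_0(y)\,dy$. The functions $e^{-s_ny}1_{\{s_ny\geq0\}}/\chi_0(y)$ converge uniformly to a bounded function that is continuous except at $0$. Hence the integral in \eqref{Tilt} converges to $C_F(s)/|s|$. As $C_F$ is continuous, this proves Theorem \ref{ThmMain}. Corollary \ref{CorMain} follows from \eqref{CF} and Lemma \ref{LemDomain}. \qed

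\subsection{Proof of Theorem \ref{ThmTrace}}

We need a rough bound on the negative moments of the spectral radius, in order to remove the event $\Omega_n$.

\begin{lemma}\label{LemRho}
Assume that $\E\|g_1\|^\eta<\infty$ for some $\eta>0$. If $a\in I_\mu$ and $a<b<0$, then $\E\rho(G_n)^b\leq C^n$ for all $n\geq1$.
\end{lemma}

\begin{proof}
For a fixed matrix $V\in\M$ and $j\geq1$, independence and monotonicity give
\[
\PP(G_n\leq V)^j\leq\PP(G_{jn}\leq V^j)\leq\|V^j\|^{|a|}\,\E\|G_{jn}\|^a .
\]
Taking $j$-th roots and letting $j\to\infty$, we get
\begin{equation}\label{Cell}
\PP(G_n\leq V)\leq\rho(V)^{|a|}\kappa(a)^n .
\end{equation}

Let $\ell(g)$ be the largest geometric mean of the entries of $g$ along a simple cycle of indices. Then $\ell(g)\leq\rho(g)\leq d\,\ell(g)$. The first inequality follows by considering the diagonal entries of the powers of $g$. The second follows by decomposing each path into simple cycles and a path of length less than $d$.

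Let $t\geq0$ and $L=|a|t/\eta$. Suppose that $\rho(G_n)\leq e^{-t}$ and $\|G_n\|\leq e^L$. Define $V\geq G_n$ by
\[
\log V^{i,j}=\big\lceil\max\big(\log G_n^{i,j},\,-d(L+t)\big)\big\rceil .
\]
Consider a simple cycle before the rounding. If it uses no truncated entry, its mean logarithmic weight is at most $-t$. If it uses one, its total logarithmic weight is at most $-d(L+t)+(d-1)L\leq-dt$, so its mean is again at most $-t$. Therefore $\rho(V)\leq d\,e^{1-t}$.

There are at most $C(1+t)^{d^2}$ possible matrices $V$. Also $\PP(\|G_n\|>e^L)\leq C^ne^{-|a|t}$, by Markov's inequality. With \eqref{Cell}, this yields
\[
\PP\big(\rho(G_n)\leq e^{-t}\big)\leq C^n(1+t)^{d^2}e^{-|a|t}.
\]
Integration in $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTrace}]
Choose $a\in I_\mu$ and $J$ with the given point in $J^\circ$, and choose $b$ strictly between $J$ and $a$. Then $\E\rho(G_n)^b\leq C^n$. For $a<0$ this is Lemma \ref{LemRho}, and for $a>0$ it follows from $\rho(G_n)\leq\|G_n\|$. By H\"older's inequality and \eqref{Omega}, for large $R$,
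\[
\E\big[\rho(G_n)^s;\Omega_n^c\big]=O\big((\theta\kappa(s))^n\big),\qquad s\in J .
\]
By \eqref{CF}, we have $C_\rho=1$ on $J$. Since $C_\rho$ is holomorphic, it equals $1$ on the whole rectangle. The theorem now follows from \eqref{Ends} and the bound $|\kappa(z)|\geq\sqrt\theta\,\kappa(s)$.
\end{proof}

\subsection{Proof of Theorem \ref{ThmPhase}}

The concave function $s\mapsto sq-\Lambda(s)$ has a nonzero derivative at the interior point $-\alpha$. This gives the strict inequality in \eqref{Frozen}.

\emph{Upper bound.}
Let $-\alpha<s<0$. By Markov's inequality, \eqref{Omega} and \eqref{Ends}, for all large $R$,
\[
\PP\big(\log F(G_n)\leq nq\big)\leq Ce^{n(\Lambda(s)-sq)}+(n+1)\delta_R^{\,n-1}.
\]
We let $n\to\infty$, then $R\to\infty$, and finally $s\downarrow-\alpha$.

\emph{Lower bound.}
Take $s<-\alpha$ in $I_\mu^\circ$, so close to $-\alpha$ that $q_s:=\Lambda'(s)>q$. We claim that there are triples $(k,l,t)$, with $t/(k+l+1)$ arbitrarily large, such that
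\begin{equation}\label{Deep}
\PP\big(Z_{k,l}\leq e^{-t}\big)\geq e^{st}.
\end{equation}
Otherwise there is $M$ such that the opposite inequality holds whenever $t\geq M(k+l+1)$. For $s<s'<-\alpha$, integration then gives $\E Z_{k,l}^{s'}\leq e^{|s'|M(k+l+1)}+C$. This means that $s'\in I_F$, a contradiction.

Fix $R$ with $\delta_R<1$. For such a triple, let $n$ be the largest integer satisfying
\begin{equation}\label{Choice}
n(q_s-q)\leq t-|q_s|(k+l+2)-2\log R,
\end{equation}
and put $m=n-k-l-2$. As $t/(k+l+1)\to\infty$, we have $n\to\infty$, $m/n\to1$ and $t/n\to q_s-q$.

Write $G_n=Bg'HgA$, where $A$, $H$ and $B$ have $k$, $m$ and $l$ factors. Suppose that
\[
F(BUA)\leq e^{-t},\qquad g,g'\in\GG_R,\qquad\log\|H\|\leq mq_s .
\]
Then $\log F(G_n)\leq nq$, by \eqref{Sandwich} and \eqref{Choice}. These three events are independent. Using \eqref{Deep} and Corollary \ref{CorMain}(2), we obtain along these values of $n$
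\[
\frac1n\log\PP\big(\log F(G_n)\leq nq\big)\geq s(q_s-q)-\Lambda^*(q_s)+o(1)=\Lambda(s)-sq+o(1).
\]
Letting $s\uparrow-\alpha$ proves \eqref{Frozen}.

Under \eqref{Regular}, inequality \eqref{Deep} holds for one fixed pair $(k,l)$ and all large $t$. For every large $n$ we may then define $t$ by equality in \eqref{Choice}. The lower bound therefore holds along the whole sequence. \qed

\subsection{Proof of Proposition \ref{PropZeros}}

The example uses the mechanism of the depinning transition in the Poland--Scheraga model \cite{Gia07}. Let $d=4$ and $M>1$. With probability $1/2$, let $g_1=MU$. Otherwise, let $g_1=\mathrm{diag}(e^{\xi_1},\dots,e^{\xi_4})$, where the $\xi_i$ are independent and uniform on $\{0,1\}$. Clearly $\Lambda$ is finite on $\R$. Being convex, it is continuous, and $\Lambda(0)=0$.

Let $S_n^1,\dots,S_n^4$ be independent binomial variables with parameters $n$ and $1/2$, and let $\bar S_n$ be their average. Put $p(s)=((1+e^{s/4})/2)^4$ and
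\[
a_n(s)=\E\Big(\sum_ie^{S_n^i}\Big)^s=p(s)^n\,\widetilde\E\Big(\sum_ie^{S_n^i-\bar S_n}\Big)^s .
\]
Here $\widetilde\E$ refers to the law tilted by $e^{s\bar S_n}$, under which the four variables are again i.i.d. binomial.

Let $s\in[-2,-1]$. The last integrand is at most $\exp(-\frac14\max_i|S_n^i-S_n^1|)$. Each value of the vector $(S_n^i-S_n^1)_{i=2,3,4}$ has probability at most $Cn^{-3/2}$, and the value $0$ has probability at least $cn^{-3/2}$. Hence $a_n(s)$ is comparable to $n^{-3/2}p(s)^n$, uniformly in $s$. The series
\[
A_s(y)=\sum_{n\geq0}a_n(s)(y/2)^n
\]
therefore has radius of convergence $y_s=2/p(s)$, and $A_s(y_s)$ is bounded on $[-2,-1]$.

For non-negative diagonal matrices $D_0,\dots,D_j$, we have $\|D_0UD_1U\cdots UD_j\|=\prod_i\operatorname{tr}D_i$. Decomposing $G_n$ at the factors equal to $MU$, we get
\[
\sum_{n\geq0}y^n\,\E\|G_n\|^s=\sum_{j\geq0}(M^sy/2)^jA_s(y)^{j+1}.
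\]
Choose $M$ so large that $M^sy_sA_s(y_s)/2<1$ on $[-2,-1]$. Then this series has radius of convergence exactly $y_s$, so $\Lambda(s)=\log p(s)-\log2$ on $[-2,-1]$. If $\Lambda$ were analytic on $(-\infty,0)$, this identity would extend to all $s<0$. It would give $\Lambda(0)=-\log2$, a contradiction. \qed

\end{document}
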